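# How Many Jellyfish Does an Alternating Group Equivariant Neural Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear layers of an alternating group ($A_n$) equivariant network on tensor powers of $\mathbb R^n$ differ from those of a permutation equivariant network only by jellyfish diagrams. We determine when a universal network can confine its jellyfish to a single channel. For inputs of order $k$ with $d$ features and outputs of order at most $k$, one channel of order $\lfloor kn/(k+1)\rfloor$ is enough for every $d$. At any smaller order, the number of channels must grow at least linearly in $d$. We also find the exact threshold for outputs of higher order. When the order of every layer is bounded, the threshold for invariant networks on point clouds becomes $7n/12+O(1)$.

## 1. Introduction

An equivariant neural network shares its weights according to a symmetry group, and a smaller group imposes less sharing. The mildest relaxation of permutation symmetry is the passage from $S_n$ to $A_n$, which lets a network see the orientation of its input.

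Pearce-Crump (2023), building on Comes (2020), found a basis for the $A_n$-equivariant linear maps between tensor powers of $\mathbb R^n$. Each set partition with $n-1$ or $n$ blocks contributes two basis matrices where $S_n$ has one. The two are told apart by a *jellyfish*, the diagram of the determinant map. For a single layer, this description cannot be shortened. In a deep network, however, it puts jellyfish in every channel that has room for them. We ask how many can be removed, by tying the two weights together, before the network stops being universal.

One channel of order $n-1$ is always enough, because its bias can store the Levi-Civita tensor. With scalar channels, the published constructions for $n$ points in $\mathbb R^d$ use about $nd$ of them. We show that between these extremes the number falls abruptly from linear in $d$ to one.

Our contributions are the following.

1. We find the exact order at which one jellyfish channel suffices, and prove that $\Omega(d)$ channels are needed below it (Theorem 3.2).
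2. For point clouds, we show that the threshold moves from $\lfloor n/2\rfloor$ to $7n/12+O(1)$ when the bound on the order applies to every layer (Theorem 3.3).
3. For tensor inputs, we raise the lower bound of Maron et al. (2019) on the order of a universal network from about $n/2$ to as much as $2n/3-2$ (Proposition 6.1).

## 2. Preliminaries

All representations are real. We write $V_a=(\mathbb R^n)^{\otimes a}$, with standard basis $e_I$ for $I\in[n]^a$. The representation $U_a=\mathrm{sgn}\otimes V_a$ is the same space with the action $g\cdot e_I=\mathrm{sgn}(g)e_{gI}$. The fixed points of a group $K$ in a set $Z$ are denoted by $Z^K$, and the unit sphere of a representation $W$ by $S(W)$.

A subgroup of $S_n$ is *even* if it lies in $A_n$. The *Young subgroup* of a partition of $[n]$ into parts $C_i$ is $\prod_i\mathrm{Sym}(C_i)$. Unless another group is named, "equivariant" refers to $S_n$.

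**Lemma 2.1.** *For $K\le S_n$, the space $U_m^K$ is spanned by the vectors $\sum_{g\in K}\mathrm{sgn}(g)e_{gI}$. Such a vector has support $KI$ if the stabiliser of $I$ in $K$ is even, and is zero otherwise. In particular, $U_m^K=0$ if $K$ contains a Young subgroup with fewer than $n-m$ parts.*

*Proof.* Average the standard basis over $K$. For the last claim, an $m$-tuple omits at least $n-m$ points. Two of them share a part, and their transposition fixes the tuple. ∎

**Lemma 2.2.** *If $a\le m$, then $V_a$ embeds equivariantly in $V_m$. If $a<m$ and $m\ge2$, then so does $V_a\oplus V_a$. The same holds with $U$ in place of $V$.*

*Proof.* Tensoring with the all-ones vector gives one embedding. For $a\ge1$, repeating the last index gives a second embedding into $V_{a+1}$, whose image meets that of the first only in $0$. For $a=0$, use the all-ones and identity matrices in $V_2$. ∎

## 3. Counting Jellyfish

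A *layer space* is a finite direct sum of tensor powers $V_a$. Each summand is a *channel* of order $a$. A *network* is a composition of maps $\sigma_j\circ\phi_j$, where $\phi_j$ is an $A_n$-equivariant affine map between layer spaces. On each channel, $\sigma_j$ acts pointwise, either as the identity or as a fixed continuous non-polynomial function.

Fix an odd permutation $\tau$. Any $A_n$-equivariant map $f$ between layer spaces is the sum of
$$f_{\rm ev}(x)=\tfrac12\big(f(x)+\tau^{-1}f(\tau x)\big),\qquad f_{\rm odd}(x)=\tfrac12\big(f(x)-\tau^{-1}f(\tau x)\big).$$
The first map is equivariant. The second satisfies $f_{\rm odd}(gx)=\mathrm{sgn}(g)\,gf_{\rm odd}(x)$, so it is equivariant once each $V_a$ in its codomain is read as $U_a$.

In the basis of Pearce-Crump (2023), the odd part of a weight matrix is
$$\sum_\pi\tfrac12(\lambda_\pi^+-\lambda_\pi^-)(X_\pi^+-X_\pi^-),$$
and the entries of $X_\pi^+-X_\pi^-$ are the values of the jellyfish diagram attached to $\pi$. We therefore call a channel in the codomain of $\phi_j$ a *jellyfish channel* if $(\phi_j)_{\rm odd}$ has a nonzero component in it.

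From now on, we fix $n\ge4$, an input order $1\le k\le n-2$ and an output order $0\le l\le n-3$. The input space is $X=V_k\otimes\mathbb R^d$.

**Definition 3.1.** Let $J(m,d)$ be the least $c$ with the following property. For every $d'$, every continuous $A_n$-equivariant map $X\to V_l\otimes\mathbb R^{d'}$ can be approximated, uniformly on compact sets, by networks that have at most $c$ jellyfish channels in total, each of order at most $m$.

Define $\tilde J(m,d)$ in the same way, but require *all* channels to have order at most $m$. Either number is $\infty$ if no such $c$ exists.

Depth and width are unrestricted. Allowing every $d'$ means that one network must be able to serve many tasks, such as separating all of the $A_n$ orbits. Put
$$s=\max(k,l),\qquad m^*=s+\Big\lfloor\frac{k(n-1-s)}{k+1}\Big\rfloor .$$
If $l\le k$, then $m^*=\lfloor kn/(k+1)\rfloor$. In all cases,
$$n-m^*=1+\Big\lceil\frac{n-1-s}{k+1}\Big\rceil,\qquad m^*\ge\max(l+1,2).\tag{1}$$

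**Theorem 3.2.** *For every $d\ge1$:*

1. *if $m<l$, then $J(m,d)=\infty$;*
2. *if $l\le m<m^*$, then $d/n^m\le J(m,d)\le dn^k+1$;*
3. *if $m\ge m^*$, then $J(m,d)=1$.*

**Theorem 3.3.** *Let $k=1$, $l=0$ and $m\ge1$. If $m\ge 7n/12+5$, then $\tilde J(m,d)=1$ for every $d$. If $m\le 7n/12-2$, then $\tilde J(m,d)\to\infty$ as $d\to\infty$.*

We first turn both counts into questions of topology. Let
$$\Omega=\{x\in X: U_l^{\mathrm{Stab}(x)}\ne0\},$$
with stabilisers taken in $S_n$. This set is nonempty, open and invariant. The odd part of any target map vanishes outside it. Let $W_m$ be the sum of those irreducible subrepresentations of $U_m$ that also occur in $V_m$.

**Proposition 3.4.** *Let $(\mathcal J,W)=(J,U_m)$, or, in the setting of Theorem 3.3, let $(\mathcal J,W)=(\tilde J,W_m)$.*

*(a) If there is a continuous equivariant map $\Omega\to S(W^{\oplus c})$, then $\mathcal J(m,d)\le c$.*

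*(b) If $\mathcal J(m,d)\le c$, then for each compact $C\subset\Omega$ there is a continuous equivariant map $X\to W^{\oplus c}$ with no zero on $C$. In particular, $\mathcal J(m,d)\ge1$.*

*Proof.* (a) Call the given map $\hat u$. For a target $f$, put $r=|f_{\rm odd}|^{1/2}$. Define
$$u=r\,\hat u,\qquad \xi=r^{-1}\,\hat u\otimes f_{\rm odd}$$
where $r\ne0$, and set both to zero elsewhere. They are continuous, since both have norm $r$. The two signs in $\xi$ cancel, so $\xi$ is an equivariant map into a layer space. Contracting the first factor of $\xi$ with $u$ gives $f=f_{\rm ev}+\langle u,\xi\rangle$.

There is an equivariant linear surjection $L$ from a layer space onto $W$. For $U_m$, take the single jellyfish $\det\otimes\mathrm{id}:V_{n+m}\to U_m$. For $W_m$, a sum of copies of $V_m$ serves as the domain. Applying an equivariant right inverse of $L$ to $u$, we obtain $u=L^{\oplus c}\eta$ with $\eta$ equivariant.

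Thus $f$ is a composition of three maps: the equivariant map $(f_{\rm ev},\eta,\xi)$, a linear layer with $c$ jellyfish channels, and an equivariant contraction and sum. Networks with $S_n$-equivariant layers approximate every continuous equivariant map on compact sets (Ravanbakhsh, 2020, Theorem 3.2). This proves the claim for $J$.

For $\tilde J$ we must also stay within order $m$. The contraction is a pointwise product followed by a sum. The map $(f_{\rm ev},\eta,\xi)$ has channels of order at most $m$, and can be approximated by an equivariant polynomial. The entry of this polynomial at a tuple $I$ is symmetric in the rows $x_j\in\mathbb R^d$ with $j$ not in $I$. It is therefore a polynomial, depending only on the equality pattern of $I$, in the rows indexed by $I$ and the power sums $\sum_jx_j^\alpha$. Pointwise perceptrons, summation and broadcasting approximate it within order $m$, with biases supplying the equality patterns.

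(b) For $x\in C$, choose a nonzero $v\in U_l^{\mathrm{Stab}(x)}$, and a continuous function $\beta$ that is $1$ at $x$ and $0$ on the rest of its orbit. The equivariant map $y\mapsto\sum_g\beta(g^{-1}y)\,g\cdot v$ is nonzero at $x$. By compactness, finitely many such maps form a target $f=f_{\rm odd}$ with no zero on $C$. Approximating $f$ on $C\cup\tau C$ gives an admissible network $F$ such that $F_{\rm odd}$ has no zero on $C$.

Let $F'$ be the equivariant network obtained by replacing each $\phi_j$ with its even part, and let $h_j(x)$ be the input to its $j$th layer. Let $u(x)$ list the components of the vectors $(\phi_j)_{\rm odd}(h_j(x))$ in the jellyfish channels. By Lemma 2.2, we can regard $u$ as an equivariant map into $W^{\oplus c}$.

If $u(x)=0$, then $u(\tau x)=0$. Induction on the layers shows that $F=F'$ at both $x$ and $\tau x$, so $F_{\rm odd}(x)=0$. Hence $u$ has no zero on $C$. ∎

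## 4. When Many Jellyfish Are Needed

*Proof of Theorem 3.2, parts 1 and 2.* A diagonal tensor with stabiliser $\mathrm{Sym}([l+1])$ lies in $\Omega$. If $m<l$, every equivariant map into $U_m^{\oplus c}$ vanishes there, by Lemma 2.1. This proves part 1.

Now let $l\le m<m^*$. By (1), we can partition $[n]$ into $n-m^*$ parts $C_i$, where $|C_1|=s+1$ and the other parts have size at most $k+1$. Their Young subgroup $K$ satisfies $U_m^K=0$.

Let $Q=\{i:2\le|C_i|\le k+1\}$. For $i\in Q$, choose $I_i\in C_i^k$ with exactly $|C_i|-1$ distinct entries, and put
$$\omega_i=\sum_{g\in\mathrm{Sym}(C_i)}\mathrm{sgn}(g)e_{gI_i}.$$
Let $w$ be the first basis vector of $\mathbb R^d$. For $z\in(S^{d-1})^Q$, define
$$x(z)=\sum_i\sum_{a\in C_i}3i\,e_a^{\otimes k}\otimes w+\sum_{i\in Q}\omega_i\otimes z_i.\tag{2}$$
In the first feature, the diagonal entry at $a\in C_i$ lies in $[3i-1,3i+1]$, so $\mathrm{Stab}(x(z))\le K$. An element of $K$ multiplies each $z_i$ by its sign on $C_i$. The stabiliser is therefore the kernel $H$ of $K\to\{\pm1\}^Q$.

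If $l\le k$, then $H$ is even. If $l>k$, then the subgroup of $H$ fixing $l$ points of $C_1$ is even. In both cases $x(z)\in\Omega$.

Suppose that $J(m,d)\le c$. Proposition 3.4(b) gives a nowhere zero, $K/H$-equivariant map
$$(S^{d-1})^Q\longrightarrow(U_m^{\oplus c})^H.$$
Since $U_m^K=0$, the codomain is a sum of $r\le cn^m$ nontrivial characters of $K/H$. The associated vector bundle over $(\mathbb{RP}^{d-1})^Q$ has a nowhere zero section, so its top Stiefel–Whitney class vanishes. This class is a product of $r$ nonzero linear forms in
$$\mathbb F_2[t_i:i\in Q]/(t_i^d:i\in Q).$$
Such a product is nonzero when $r<d$. Hence $cn^m\ge d$.

For the upper bound, we use the fact that a smooth action of a finite group admits an equivariant triangulation (Illman, 1978). Thus $\Omega$ is built from cells $S_n/H\times D^j$, where $j\le dn^k$ and $H$ is the stabiliser of a point of $\Omega$. An equivariant map into $S(W)$ extends over such a cell exactly when the induced map $S^{j-1}\to S(W)^H$ is null-homotopic.

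Take $W=U_m^{\oplus(dn^k+1)}$. As $m\ge l$, each $S(W)^H$ is a sphere of dimension at least $dn^k$, so every extension exists. Proposition 3.4(a) completes the proof. ∎

## 5. When One Jellyfish Is Enough

A single channel gives a sphere of fixed dimension, while the dimension of $\Omega$ grows with $d$. We remove the resulting obstructions by composing with a self-map of that sphere.

### 5.1. Maps of Degree Zero

**Lemma 5.1.** *Let $W$ be a representation containing $W'\oplus W'$. Suppose that, for the stabiliser $H$ of each point of $\Omega$:*

*(a) some orbit $Z\subset W\setminus\{0\}$ has $|Z^H|$ odd;*

*(b) for every odd prime $p$, some orbit $Z\subset W'\setminus\{0\}$ has $p\nmid|Z^H|$.*

*Then there is a continuous equivariant map $\Omega\to S(W)$.*

*Proof.* Write $S=S(W)$. By (b), $\dim W^H\ge2$, so $S^H$ is a sphere of positive dimension.

Given an orbit $Z\subset S$, take disjoint closed balls of a small radius $\epsilon$ about its points. To *flip* the ball about $y$, send the point at distance $\rho\le\epsilon$ along each geodesic from $y$ to the point at distance $\pi-(\pi-\epsilon)\rho/\epsilon$ along that geodesic. This fixes the boundary and maps the interior onto the exterior, reversing orientation. Flipping all of the balls is equivariant.

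The balls that meet $S^H$ are exactly those centred in $Z^H$. So, if a self-map of $S$ is the identity on the balls, flipping them lowers its degree on $S^H$ by $|Z^H|$.

Fix $H$. Starting from the identity, flip an orbit given by (a). The resulting map $\theta_0$ has degree $-e$ on $S^H$, where $e=|Z^H|-1$ is even. If $e=0$, put $\theta_H=\theta_0$.

Otherwise, consider the numbers $|Z'^H|$ for orbits $Z'\subset W'\setminus\{0\}$. By (b), their greatest common divisor is a power of two. For large $a$, the integer $e^{2a}$ is a large multiple of this divisor, so it is a sum of these numbers, with repetitions allowed.

Each $Z'$ has infinitely many isomorphic copies in $S$, because the vectors $(v,\lambda v)\in W'\oplus W'$ all have the stabiliser of $v$. We can thus realise the sum by distinct orbits, all different from $Z$, and then choose $\epsilon$ so that all of the balls are disjoint. The iterate $\theta_0^{2a}$ has degree $e^{2a}$ on $S^H$ and is the identity outside the balls about $Z$. Flipping the new orbits gives an equivariant map $\theta_H$ of degree zero on $S^H$.

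Let $\theta$ be the composition of the finitely many maps $\theta_H$. On every $S^H$ it has degree zero, and hence is null-homotopic. Choose any equivariant map from the vertices of $\Omega$ to $S$. If $u$ is defined on the $(j-1)$-skeleton, then $\theta\circ u$ extends over the $j$-skeleton, by the criterion in Section 4. After $dn^k$ steps we have a map on all of $\Omega$. ∎

### 5.2. Finding the Orbits

Given a representation $W$, let $\overline K$ be the group of permutations that fix $W^K$ pointwise. Then $K\le\overline K$ and $W^{\overline K}=W^K$.

**Lemma 5.2.** *Let $p$ be a prime, and let $\mathcal C$ be a collection of subgroups $K$ with $W^K\ne0$. Suppose that, whenever $\mathcal C$ contains $K$, it contains $\overline K$ and every subgroup of $S_n$ in which $K$ is normal of index $p$. Then for each $H\in\mathcal C$, some orbit $Z\subset W\setminus\{0\}$ has $p\nmid|Z^H|$.*

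*Proof.* Starting from $H$, apply the two operations until we reach a group $K$ that neither enlarges. Neither operation changes the number of fixed points modulo $p$ in any orbit in $W$. Since $K=\overline K$, a generic vector of $W^K$ has stabiliser $K$. Its orbit $Z$ has $|Z^K|=|N_{S_n}(K)/K|$, which is prime to $p$ by Cauchy's theorem. ∎

A *base* of a permutation group is a set of points whose pointwise stabiliser is trivial. The next argument is due to Bochert (1889).

**Lemma 5.3.** *A group of permutations of a set $R$ that contains no $3$-cycle has a base of size $\lfloor|R|/2\rfloor$.*

*Proof.* Let $B$ be a smallest base. It suffices to show that $R\setminus B$ is also a base. If not, some $g\ne1$ moves only points of $B$. Let $a$ be a point that it moves. By minimality, some $h\ne1$ fixes $B\setminus\{a\}$ pointwise, and $h$ must move $a$. The supports of $g$ and $h$ meet only in $a$, so their commutator is a $3$-cycle, a contradiction. ∎

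The value of $m^*$ enters through the following result.

**Proposition 5.4.** *Let $m=m^*$, and let $H$ be the stabiliser of a point of $\Omega$. Then some orbit $Z\subset U_m\setminus\{0\}$ has $|Z^H|$ odd.*

*Proof.* The $3$-cycles in $H$ generate a group $\prod_{i=1}^t\mathrm{Alt}(C_i)$, where the $C_i$ are disjoint sets of size at least three. Let $R$ be the set of remaining points.

*Step 1: counting the parts.* Call $C_i$ large if $|C_i|\ge k+2$. In that case $\mathrm{Alt}(C_i)$ and $\mathrm{Sym}(C_i)$ have the same orbits on $[n]^k$, so $\mathrm{Sym}(C_i)\le H$. Some $l$-tuple has an even stabiliser in $H$, and this tuple omits at most one point of each large set. Hence, if there are $j$ large sets, they cover at most $l+j$ points.

Cut $R$ into as few parts of size at most $k+1$ as possible. Together with the $C_i$, this gives $q=t+\lceil|R|/(k+1)\rceil$ parts. Whether or not $j=0$, we obtain $n\le s+1+(q-1)(k+1)$. By (1),
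$$t+\lceil|R|/2\rceil\ \ge\ t+\lceil|R|/(k+1)\rceil\ \ge\ n-m.\tag{3}$$

If $k=1$, then $H$ is a Young subgroup. In this case we now enlarge it by pairing off its singleton parts, leaving at most one. This changes neither its $3$-cycles nor the parity of any $|Z^H|$. The enlarged group has $t+\lceil|R|/2\rceil$ parts.

Let $\mathcal C$ consist of the groups $K\ge H$ with the same $3$-cycles as $H$. It is closed under extensions of index two. We verify the other hypotheses of Lemma 5.2 for $W=U_m$ and $p=2$.

*Step 2: fixed vectors.* Let $K\in\mathcal C$. This group permutes the sets $C_i$. Its subgroup $K_0$ fixing all points outside $R$ contains no $3$-cycle, so $K_0$ has a base $B_0\subset R$ of size $\lfloor|R|/2\rfloor$. For any choice of points $c_i\in C_i$, the set
$$B=B_0\cup\bigcup_i(C_i\setminus\{c_i\})$$
is a base of $K$. By (3), $|B|=n-t-\lceil|R|/2\rceil\le m$.

Listing $B$ as an $m$-tuple, with repetitions if necessary, shows that $U_m^K\ne0$. Since $\overline K$ preserves the supports of the vectors in Lemma 2.1, we also see that

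$(\ast)$ on any base of $K$ of size at most $m$, each element of $\overline K$ agrees with an element of $K$.

*Step 3: closure.* Suppose, for a contradiction, that $\overline K$ contains a $3$-cycle $g\notin K$.

Assume first that $g$ moves a point of some $C_i$. As $g\notin\mathrm{Alt}(C_i)$, it sends exactly one point $a\in C_i$ outside $C_i$. Choose $c_i\ne a$. Then $B$ contains both $a$ and a point that $g$ keeps within $C_i$. No element of $K$ can agree with $g$ on these two points, contrary to $(\ast)$. So $g$ moves only points of $R$, and $|R|\ge3$.

If $|B|<m$, apply $(\ast)$ to $B\cup\{a\}$ for every point $a$. The unique element of $K$ that agrees with $g$ on $B$ then agrees with it everywhere, which is impossible. So $|B|=m$, and (3) is an equality throughout. As $|R|\ge3$, this forces $|R|=4$ or $k=1$.

Suppose that $|R|=4$, and let $I$ list $B$. The tuples in $KI$ that have the same entries as $I$ outside $R$ form a set of size $|K_0|$, which $g$ permutes. Each of them contains two points of $R$, so $g$ fixes none of them. Hence $3$ divides $|K_0|$, and $K_0\le\mathrm{Sym}(R)$ contains a $3$-cycle. This is a contradiction.

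Suppose that $k=1$. The parts of $H$ within $R$ are pairs and at most one singleton, and a $3$-cycle cannot preserve such a partition. So $H$ and $gHg^{-1}$ generate a Young subgroup with fewer than $t+\lceil|R|/2\rceil=n-m$ parts. Lemma 2.1 gives $U_m^{\overline K}=0$, contrary to Step 2.

Thus $\overline K\in\mathcal C$, and Lemma 5.2 applies. ∎

*Proof of Theorem 3.2, part 3.* Take $W=U_{m^*}$ and $W'=U_l$. By (1) and Lemma 2.2, $W$ contains $W'\oplus W'$. Proposition 5.4 gives condition (a) of Lemma 5.1.

For condition (b), apply Lemma 5.2 to $U_l$ and the collection of all $K$ with $U_l^K\ne0$. If $K$ is normal of odd prime index in $K'$, then the stabiliser of a tuple in $K$ has odd index in its stabiliser in $K'$. If the first is even, then so is the second. By Lemma 2.1, the collection has the required closure properties.

Lemma 5.1 and Proposition 3.4 now give $J(m,d)=1$ for all $m\ge m^*$. ∎

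## 6. Bounding the Order of Every Layer

### 6.1. Point Clouds

Let $k=1$ and $l=0$. Then $\Omega$ is the space of $n$ distinct labelled points in $\mathbb R^d$. It is $(d-2)$-connected, and $S_n$ acts on it freely.

Write $S^\mu$ for the irreducible representation indexed by a partition $\mu$ of $n$, whose first row has length $\mu_1$ and whose first column has length $\mu_1'$. By Young's rule (Sagan, 2000), $S^\mu$ occurs in $V_a$ exactly when $\mu_1\ge n-a$. It occurs in $U_a$ exactly when $\mu_1'\ge n-a$.

*Proof of Theorem 3.3, first claim.* Let $t=\lfloor n/8\rfloor$. A Sylow $2$-subgroup of $S_n$ preserves a system of $t$ disjoint octets, each split into two quartets, each of which is split into two pairs. Label the points of each octet in one of the two ways
$$(\,aa,\ ab\mid ab,\ b{\bullet}\,),\qquad(\,ab,\ b{\bullet}\mid ab,\ b{\bullet}\,),$$
using the second pattern $\lceil t/3\rceil$ times. Let $A$ and $B$ be the sets of points labelled $a$ and $b$. Then $|A|=4t-2\lceil t/3\rceil$ and $|B|=3t+\lceil t/3\rceil$, so
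$$\min(|A|,|B|-1)\ \ge\ \frac{10t-4}{3}\ \ge\ \frac{5n-51}{12}\ \ge\ n-m.$$

Let $\chi$ be the character of $Y=\mathrm{Sym}(A)\times\mathrm{Sym}(B)$ given by the sign on $B$. An element of $Y$ that lies in our Sylow subgroup fixes every point labelled $\bullet$. It therefore preserves each octet, each quartet and each pair, and so it fixes $B$ pointwise. The character $\chi$ is also trivial on elements of odd order. Thus, for every prime $p$, there is a Sylow $p$-subgroup $P$ such that $\chi$ is trivial on $P\cap Y$.

By Mackey's formula, $\mathrm{Ind}_P^{S_n}1$ and $\mathrm{Ind}_Y^{S_n}\chi$ share a constituent $S^\mu$. It has a nonzero $P$-fixed vector, whose orbit has size prime to $p$. Young's rule gives $\mu_1\ge|A|$ and $\mu'_1\ge|B|$. So $S^\mu$ occurs in $V_m$ and in $U_{m-1}$, and by Lemma 2.2 it occurs at least twice in $W_m$.

Let $W'$ be the sum of the distinct representations obtained as $p$ varies. Lemma 5.1 applies with $W=W_m$ and $H=1$, and Proposition 3.4 gives $\tilde J(m,d)=1$. ∎

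*Proof of Theorem 3.3, second claim.* Put $w(\mu)=\mu_1+2\mu_1'-1$. If $S^\mu$ occurs in the induction product of $S^\lambda$ and $S^\nu$, then
$$w(\mu)\le w(\lambda)+w(\nu).\tag{4}$$
Indeed, consider a Littlewood–Richardson tableau of shape $\mu/\lambda$ and content $\nu$. Its first row contains only $1$s, and its first column has distinct entries. So the column has at most $\nu_1'$ boxes, and the row and column together have at most $\nu_1+\nu_1'-1$. Adding these two bounds gives (4).

Write $n=4t+r$ with $0\le r\le3$. Let $K$ be the product of Sylow $2$-subgroups of $S_4$ on $t$ disjoint quartets. Inducing the trivial representation from one factor to $S_4$ gives $S^{(4)}\oplus S^{(2,2)}$. We have $w((4))=w((2,2))=5$ and $w((1))=2$. By (4), every $S^\mu$ with a nonzero $K$-fixed vector satisfies
$$w(\mu)\le5t+2r\le\frac{5n+9}{4}.$$
On the other hand, every constituent of $W_m$ has $w(\mu)\ge3(n-m)-1\ge5n/4+5$. Hence $W_m^K=0$.

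We finish with an argument in the style of Bartsch (1992). Let $E_j$ be the $j$-skeleton of a contractible free $K$-complex of finite type. We use the following consequence of the Segal conjecture, proved by Carlsson (1984): *for a group $K$ of prime power order, the natural ring map from the Burnside ring $A(K)$ to $\varprojlim_j\pi^0(E_j/K)$ is injective.* Here $\pi^0$ denotes unreduced stable cohomotopy.

Suppose that $\tilde J(m,d)\le c$ for infinitely many $d$. Since $\Omega$ is $(d-2)$-connected, there is a $K$-equivariant map $E_{d-1}\to\Omega$, and its image is compact. By Proposition 3.4(b), every $E_j$ therefore maps $K$-equivariantly to $S(W_m^{\oplus c})$.

This sphere is compact and has no $K$-fixed point. It can thus be covered by finitely many invariant open sets, say $N$, each of which maps equivariantly to some $K/K_i$ with $K_i\ne K$.

Choose $\alpha\in A(K)$ whose fixed point count is nonzero at $K$ and zero at every proper subgroup. This is possible because the table of marks is invertible over $\mathbb Q$. Then $\alpha$ restricts to zero in each $A(K_i)$. Its image in $\pi^0(E_j/K)$ therefore vanishes on each of $N$ open sets that cover $E_j/K$. It follows that $\alpha^N$ maps to zero for every $j$. But $\alpha^N\ne0$, which contradicts injectivity. ∎

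### 6.2. Tensor Inputs

Jellyfish first appear in a network whose layers have order $\lfloor n/2\rfloor$. The inputs (2) show that they can remain useless well beyond this order.

**Proposition 6.1.** *Let $l=0$ and $n=q(k+1)$, where $q\ge3$ is odd. If $m<k(q+1)/2$, then $\tilde J(m,d)=\infty$ for every $d$. In particular, universality on inputs of order $n/3-1$ requires layers of order at least $2n/3-2$.*

*Proof.* Take $x=x(z)$, $K$ and $H$ as in Section 4. There are $q$ parts, each of size $k+1$. For $T\subseteq[q]$, let $\chi_T$ be the character of $K/H$ that multiplies the signs on the parts $C_i$ with $i\in T$.

If $\chi_T$ occurs in $V_a$, then some $a$-tuple contains at least $k$ points from each of these parts. So only characters with $|T|\le(q-1)/2$ occur in the network. The odd part of a linear layer carries type $\chi_T$ to type $\chi_{[q]\setminus T}$, and hence vanishes on all $H$-fixed vectors. The same applies to a bias, viewed as a map from $V_0$.

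Choose the odd permutation $\tau$ inside $K$. All hidden states at $x$ and $\tau x$ are $H$-fixed, so at these two inputs the network agrees with an $S_n$-invariant one. It takes the same value on both. Yet they lie in different $A_n$ orbits, because $H$ is even. ∎

## 7. Related Work

Maron et al. (2019) showed that $A_n$-invariant networks of order at most $(n-2)/2$ are $S_n$-invariant, and hence not universal. Proposition 6.1 improves on this whenever $k>q$. Ravanbakhsh (2020) proved universality using regular hidden layers. The description of equivariant polynomials in Proposition 3.4 follows Segol and Lipman (2020) and Serviansky et al. (2020).

The closest earlier counts concern scalar antisymmetric features of point clouds, which is the case $k=1$, $l=m=0$. Chen and Lu (2023) used $\binom n2(d-1)+1$ antisymmetric functions with no common zero on $\Omega$. Ye et al. (2024) reduced this to $dn+1$, and the factorisation in Proposition 3.4(a) is modelled on theirs. Dym, Lu and Mizrachi (2025) use $n(d-1)+1$ such functions to separate $A_n$ orbits, and Fu (2026) builds fermionic networks on these features. To our knowledge, the dependence of the count on the orders $k$, $l$ and $m$ has not been determined before.

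The topological tools are classical. Equivariant self-maps of degree zero go back to Conner and Floyd (1959). They were used to remove obstructions for symmetric groups by Avvakumov and Kudrya (2021) and by Avvakumov, Karasev and Skopenkov (2023). Bartsch (1992) showed that groups of prime power order are the finite groups for which a weak Borsuk–Ulam theorem holds. The congruences in Lemma 5.2 come from Dress (1969), and the calculation for products of spheres in Section 4 is that of Fadell and Husseini (1988). Our contribution is the reduction from networks, together with the permutation group and tableau arguments that locate the two thresholds.

## 8. Conclusion

We have shown that almost all of the weights that distinguish an $A_n$-equivariant network from an $S_n$-equivariant one can be tied without losing universality. A single jellyfish channel suffices for any number of input features precisely when its order is at least $m^*$. For invariant networks of the icosahedral group $A_5$, this threshold is $2$ on vector inputs and $3$ on inputs of order two or three. We have not determined the constant in the linear regime of Theorem 3.2, or the rate of growth in Theorem 3.3.

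## Appendix A. The Map of Degree Zero for $A_4$

Let $n=4$, $k=1$ and $l=0$, so that $m^*=2$. In $U_2$, the vector
$$(e_1-e_2)\otimes(e_3-e_4)+(e_3-e_4)\otimes(e_1-e_2)$$
has an orbit of size three, indexed by the perfect matchings of $[4]$. Flipping this orbit gives a map of degree $-2$, whose square has degree $4$. The identity matrix and the all-ones matrix each have an orbit of size two. Flipping both gives degree $4-2-2=0$.

One matrix-valued jellyfish channel therefore serves for four points in any dimension $d$. By Theorem 3.2, at least $d/4$ vector-valued channels would be needed.

## Appendix B. Limitations and Feasibility

Our results count jellyfish and do not bound the size of the remaining, permutation equivariant, part of the network.

A single channel also has a cost in conditioning. If $m\le n-2$, then $U_m$ has no nonzero $S_n$-fixed vector, so an equivariant map $u:X\to U_m$ has mean zero on the unit sphere of $X$. If $u$ is $\Lambda$-Lipschitz, the Poincaré inequality bounds the mean of $|u|^2$ by $n^m\Lambda^2/(dn^k-1)$. For fixed $n$, keeping this signal at constant size therefore requires $\Lambda=\Omega(\sqrt d)$.
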